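# The Shape of the Model Capacity Risk: An Exact Three-Batch Law, with Applications to Batch-Size Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The model capacity risk is the expected optimal loss on a random batch minus the expected optimal loss on one sample. It is known to be non-decreasing in the batch size. We ask which curves it can trace when the losses are strongly convex and smooth with condition number $\kappa$. For every three batch sizes, we determine exactly which values can occur together. The answer is given by one explicit rational function. The inequalities extend, with an additive error, to non-convex losses that are $\mathcal H(\psi)$-convex and $\mathcal H(\Psi)$-smooth for shifted quadratic energies. We then plot the risk against the inverse batch size and show that every curve whose slopes agree within a factor $\sqrt\kappa$ occurs, and that no larger factor has this property. As applications, we obtain the sharp dependence of the small-batch bias on the batch size and the exact condition number at which concavity fails.

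**Keywords:** model capacity risk; batch size; sample average approximation; convex interpolation; conjugate duality

## 1. Introduction

A small batch is easier to fit than a whole dataset. Qi [1] measures this effect by the *model capacity risk* $R(m)$, where $m$ is the batch size, and shows that it is non-decreasing. For a dataset of size $N$, the difference $\Delta(m)=R(N)-R(m)$ enters the guarantee for generalized SGD in [1, Theorem 11], where only its sign is determined. Yet the losses in that theorem are $\mathcal H(\psi)$-convex and $\mathcal H(\Psi)$-smooth, which should restrict the whole curve. This raises our question: **which capacity curves do these conditions allow?** In particular, given the risk at two batch sizes, what values can it take at a third?

Two lines of work bear on this question.

1. Stochastic programming treats $\Delta(m)$ as the bias of the sample average approximation. It provides monotonicity [2, 3] and large-sample asymptotics [4].

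2. Analyses of stochastic gradient methods compare optimality gaps with gradient noise [5, 6, 7]. For $\sigma$-strongly convex, $L$-smooth losses, the standard estimates give
$$\frac{V}{2L}\Big(\frac1m-\frac1N\Big)\le \Delta(m)\le \frac{V}{2\sigma}\Big(\frac1m-\frac1N\Big),\tag{1}$$
where $V$ is the sample variance of the gradients at the full-data minimizer.

Neither determines the shape of the curve. For example, let $N$ be large and $\kappa=L/\sigma$. Then (1) guarantees no decrease in $\Delta$ until the batch has grown by a factor $\kappa$.

We begin from the case $\kappa=1$, in which $R$ is an affine function of $1/m$. The condition number should therefore control how much the curve bends in this coordinate. We compute the possible bending exactly. It can be as large as $\kappa$ when the smallest batch is a single sample, but it falls to $\sqrt\kappa$ for suitable large batches.

**Contributions.**

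- We find the exact range of the slope ratio for every three batch sizes (Theorem 1). The inequalities also cover non-convex losses and sampling with replacement.
- We show that $\sqrt\kappa$ is the largest factor within which all slopes can be prescribed freely (Theorem 2).
- We derive sharp bounds on $\Delta(m)/\Delta(l)$ and the exact threshold for concavity (Corollaries 3 and 4).
- We use conjugate duality to extend the single-sample case, with replacement, to every norm (Proposition 5).

**Organization.** Section 2 fixes the setting. Section 3 states the three-batch law, and Section 4 treats entire curves. Section 5 gives applications, Section 6 gives solvable examples, and Section 7 concludes. Appendix A contains supporting lemmas, Appendix B discusses related work, and Appendix C proves the results.

## 2. Preliminaries

### 2.1 Notation

- A dataset $s$ is a list of differentiable losses $G_1,\dots,G_N:\mathbb R^d\to\mathbb R$.
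- The first-order Taylor remainder is $S_G(y,x)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle$.
- Following [1], $G$ is $\mathcal H(\psi)$-convex if $S_G(y,x)\ge\psi(y-x)$ for all $x,y$. It is $\mathcal H(\Psi)$-smooth if $S_G(y,x)\le\Psi(y-x)$ for all $x,y$.
- For a uniformly random $m$-element subset $B\subseteq\{1,\dots,N\}$, put
$$v_m=\mathbb E\min_\theta\frac1m\sum_{i\in B}G_i(\theta),\qquad R(m)=v_m-v_1 .$$
Thus $R(m)$ is the model capacity risk $R_G(s,m)$ of [1, Definition 5]. We call $(R(1),\dots,R(N))$ the *capacity curve*.
- We write $\widetilde R(m)$ for the same quantity under sampling with replacement, and set $\widetilde R(\infty)=R(N)$.

### 2.2 Assumptions

**Assumption 1.** Every $G_i$ is $\mathcal H(\psi)$-convex and $\mathcal H(\Psi)$-smooth, where
$$\psi(x)=\tfrac\sigma2\|x\|_2^2+\psi(0),\qquad \Psi(x)=\tfrac L2\|x\|_2^2+\Psi(0),\qquad 0<\sigma<L .$$
We write $\kappa=L/\sigma$ and $\delta=\Psi(0)-\psi(0)\ge0$.

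Such losses are coercive, so every batch has a minimizer. They may be non-convex when $\psi(0)<0$.

A **$\kappa$-dataset** is one that satisfies Assumption 1 with $\delta=0$, for some $\sigma,L$ of ratio $\kappa$. Its losses are $\sigma$-strongly convex and $L$-smooth. Multiplying all losses by a positive constant preserves this class. Rescaling the parameter changes $\sigma$ and $L$ by a common factor and leaves $R$ and $\delta$ unchanged.

## 3. The Three-Batch Law

### 3.1 Definitions

**Definition 1 (Capacity slope).** For $l<m$, let
$$D(l,m)=\frac{R(m)-R(l)}{1/l-1/m}.$$

**Definition 2 (Bending function).** For $1\le l<m<n\le\infty$, put
$$p=1-\frac1l,\qquad q=\frac1l-\frac1m,\qquad r=\frac1m-\frac1n,$$
and define
$$K(t)=t\cdot\frac{q+rt}{q+r}\cdot\frac{p+q+r}{p+q+rt},\qquad t>0 .\tag{2}$$

Both $q+rt$ and $t/(p+q+rt)$ increase with $t$. Hence $K$ is an increasing bijection of $(0,\infty)$, and $K(1)=1$. We define $t_-<1<t_+$ by
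$$K(t_-)=1/\kappa,\qquad K(t_+)=\kappa .$$
Each is the positive root of a quadratic equation.

### 3.2 Exact Range of the Slope Ratio

**Theorem 1.** Let $\kappa>1$ and $1\le l<m<n$.

1. Every $\kappa$-dataset with $N\ge n$ satisfies
$$t_-\,D(l,m)\le D(m,n)\le t_+\,D(l,m).\tag{3}$$
More generally, under Assumption 1,
$$\frac{t_-r}{q}\big(R(m)-R(l)-\delta\big)-\delta\;\le\;R(n)-R(m)\;\le\;\frac{t_+r}{q}\big(R(m)-R(l)+\delta\big)+\delta .\tag{4}$$

2. For every $t\in[t_-,t_+]$, some $\kappa$-dataset with $N=n$ and $d=n-1$ has $D(m,n)=t\,D(l,m)>0$.

3. Conclusion 1 also holds for $\widetilde R$ with $n=\infty$, for datasets of any size. In this case
$$K(t)=t\,\frac{m-l+lt}{m-1+t},$$
and neither constant in (3) can be improved.

The proof is in Appendix C.1.

In words, bending the curve by a factor $t$ requires a condition number of exactly $\max\{K(t),1/K(t)\}$. Three regimes illustrate the formula.

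| Batch sizes $(l,m,n)$ | $K(t)$ | Range of $D(m,n)/D(l,m)$ |
|---|---|---|
| $(1,m,n)$ | $t$ | $[1/\kappa,\ \kappa]$ |
| $(l,2l,\infty)$, as $l\to\infty$ | $t(1+t)/2$ | $\Big[\frac{\sqrt{1+8/\kappa}-1}{2},\ \frac{\sqrt{1+8\kappa}-1}{2}\Big]$ |
| $(m-1,m,2m)$, as $m\to\infty$ | $t^2$ | $[1/\sqrt\kappa,\ \sqrt\kappa]$ |

## 4. Realizable Capacity Curves

We now prescribe all batch sizes at once.

**Definition 3 (Spread).** For a sequence $0=R(1)<\dots<R(N)$, put
$$D_j=j(j+1)\big(R(j+1)-R(j)\big).$$
Its *spread* is $\max_jD_j/\min_jD_j$.

**Theorem 2.** Let $\kappa>1$.

1. Every such sequence of spread at most $\sqrt\kappa$ is the capacity curve of a $\kappa$-dataset in dimension $N-1$.
2. For every $\Lambda>\sqrt\kappa$, some sequence of spread $\Lambda$ is not the capacity curve of a $\kappa$-dataset in any dimension.
3. The capacity curve of a $\kappa$-dataset is either identically zero or strictly increasing with spread at most $\kappa^2$. Spreads arbitrarily close to $\kappa(\kappa+1)/2$ occur.

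The proof is in Appendix C.2.

Thus every strictly increasing finite sequence starting at zero is a capacity curve of smooth, strongly convex losses. If its spread is $\Lambda$, the condition number it requires lies between $\sqrt\Lambda$ and $\Lambda^2$. Neither exponent can be improved.

## 5. Applications to Batch-Size Scaling

### 5.1 The Bias of Small Batches

The bias $\Delta(m)=v_N-v_m$ also sets the size of the convergence neighborhood in the analysis of the stochastic Polyak step size [6]. Taking $n=N$ in Theorem 1 gives its sharp dependence on the batch size.

**Corollary 3.** For a $\kappa$-dataset and $l<m<n=N$,
$$\frac{t_-r}{q+t_-r}\,\Delta(l)\le\Delta(m)\le\frac{t_+r}{q+t_+r}\,\Delta(l).$$
In particular, with $\rho=\frac{N-m}{N(m-1)}$,
$$\frac{R(N)}{1+\kappa\rho}\le R(m)\le\frac{R(N)}{1+\rho/\kappa}.$$
Each bound is attained by a nonzero curve.

The proof is in Appendix C.3.

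For comparison, (1) gives the two factors $\kappa^{\mp1}r/(q+r)$. Corollary 3 strictly improves both, and its upper factor is always less than one.

Consider doubling a batch drawn with replacement, which corresponds to the triple $(l,2l,\infty)$. In the worst case, this removes exactly the fraction $1/(1+t_+)$ of the bias, where
$$l\,t_+^2+(l-\kappa)\,t_+=(2l-1)\kappa .$$
For $l=1$ the fraction is $1/(1+\kappa)$. In general $t_+\le\sqrt{2\kappa}+\kappa/l$, so the fraction is at least of order $1/\sqrt\kappa$ once $l\ge\sqrt\kappa$.

### 5.2 Concavity

One might expect each additional sample to add less risk than the previous one. On large datasets, this is guaranteed only under almost perfect conditioning.

**Corollary 4.** Let $N\ge3$. The capacity curve of every $\kappa$-dataset of size $N$ is concave in $m$ if and only if
$$\kappa\le\frac{N(N-1)}{(N-2)^2+1}.$$

The proof is in Appendix C.3.

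### 5.3 Arbitrary Norms

The energy functions of [1] may be built from any norm. The case $(1,m,\infty)$ of Theorem 1 does not depend on that choice.

**Proposition 5.** Suppose all losses are $\mathcal H(\frac\sigma2\|\cdot\|^2)$-convex and $\mathcal H(\frac L2\|\cdot\|^2)$-smooth for an arbitrary norm. For $m\ge2$,
$$\frac{m-1}{m-1+\kappa}\,\widetilde R(\infty)\le\widetilde R(m)\le\frac{m-1}{m-1+1/\kappa}\,\widetilde R(\infty).$$
Both constants are optimal already in dimension one.

The proof is in Appendix C.4.

## 6. Closed-Form Validation

The following datasets can be solved by hand.

1. **Isotropic quadratics.** Let $G_i(\theta)=\frac\sigma2\|\theta-x_i\|_2^2$. Unbiasedness of the sample variance gives
$$R(m)=\frac\sigma2\Big(1-\frac1m\Big)\frac1{N-1}\sum_i\|x_i-\bar x\|_2^2 .$$
All slopes coincide, in agreement with $K(1)=1$.

2. **One outlier.** On $\mathbb R$, take $N-1$ copies of $\frac a2\theta^2$ and one copy of $\frac b2(\theta-1)^2$. A batch contains the outlier with probability $m/N$, so
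$$R(m)=\frac{b}{2N}\cdot\frac{m-1}{m-1+b/a}.\tag{5}$$

3. **Three ridge losses.** Let $a_1,a_2,a_3$ be planar unit vectors at mutual angles of $120^\circ$, and let
$$G_i(\theta)=\tfrac12\|\theta\|_2^2+\tfrac{\kappa-1}2\langle a_i,\theta\rangle^2-\langle a_i,\theta\rangle.$$
Then $v_1=-\frac1{2\kappa}$, $v_2=-\frac1{2(\kappa+3)}$ and $v_3=0$. Hence $D(2,3)=\kappa D(1,2)$, which attains (3). The curve is concave exactly when $\kappa\le3$, as in Corollary 4.

**Scope and limitations.** Sharpness is proved for $\delta=0$, and we do not claim that the coefficients of $\delta$ in (4) are optimal. The extremal datasets of Theorem 1 have $N=n$ and $d=n-1$, so stronger inequalities may hold when $N>n$ or when $d$ is small. Theorem 2 gives a necessary condition and a sufficient condition for a whole curve to occur, but these do not coincide.

## 7. Conclusion

For quadratic energies, the constraints linking the model capacity risk at three batch sizes are described exactly by the function (2). They give sharp batch-size bounds and show that $\sqrt\kappa$ measures how freely the slopes of a capacity curve can vary. It remains open to find the exact constraints among four or more batch sizes, and to treat energies of non-quadratic growth.

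## Appendix A. Supporting Lemmas

### A.1 Convex Analysis

For points $x,y$ with associated gradients $g,g'$, write
$$W=\sigma L\|y-x\|_2^2+\|g'-g\|_2^2,\qquad P=\langle g'-g,\,y-x\rangle .$$

**Lemma 6.** If $G$ satisfies Assumption 1, $g=\nabla G(x)$ and $g'=\nabla G(y)$, then
$$\frac{W-2\sigma P}{2(L-\sigma)}-\delta\le S_G(y,x)\le\frac{2LP-W}{2(L-\sigma)}+\delta .$$

*Proof.* This is the standard argument for $\delta=0$, with the constants carried along. Bound $G(y+h)$ from below by expanding at $x$, and from above by expanding at $y$. Comparing the bounds gives
$$S_G(y,x)+\delta\ge\tfrac\sigma2\|y-x\|_2^2+\langle\sigma(y-x)-(g'-g),h\rangle-\tfrac{L-\sigma}2\|h\|_2^2 .$$
Maximizing over $h$ proves the lower bound. The upper bound follows by exchanging $x$ and $y$, since $S_G(y,x)+S_G(x,y)=P$. ∎

**Lemma 7 (Interpolation [8, Theorem 4]).** Let $(x_j,g_j,f_j)$ be finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. There is a $\sigma$-strongly convex, $L$-smooth $G$ with $G(x_j)=f_j$ and $\nabla G(x_j)=g_j$ for all $j$ if and only if every ordered pair of triples $(x,g,f)$, $(y,g',f')$ satisfies
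$$2(L-\sigma)\big(f'-f-\langle g,y-x\rangle\big)\ge W-2\sigma P .\tag{6}$$

### A.2 Sampling Without Replacement

Let $(Z_1,\dots,Z_n)$ be a uniformly random ordering of $\{1,\dots,n\}$. Call $\varphi:\{1,\dots,n\}\to\mathbb R^d$ *centered* if its values sum to zero. For centered functions, put
$$M_b\varphi=\frac1b\sum_{j\le b}\varphi(Z_j),\qquad[\varphi,\chi]=\frac1{n-1}\sum_i\langle\varphi(i),\chi(i)\rangle,\qquad|\varphi|^2=[\varphi,\varphi].$$

**Lemma 8.** For $b\le c$, we have $\mathbb E\langle M_b\varphi,M_c\chi\rangle=(1/c-1/n)[\varphi,\chi]$.

*Proof.* Average the identity $\mathbb E\langle\varphi(Z_i),\chi(Z_j)\rangle=(\mathbf 1_{i=j}-1/n)[\varphi,\chi]$ over $i\le b$ and $j\le c$. ∎

## Appendix B. Related Work

### B.1 Optimal Values of Sampled Problems

Monotonicity of the expected optimal value goes back to [2, 3]. It appears for the capacity risk as [1, Proposition 10]. The quantity $R(N)$ is the optimal objective difference of [6] and the function noise of [7].

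Estimate (1) combines the mini-batch variance formula (see [5]) with the classical gradient bounds on suboptimality (see [7] or [1, Corollary 4]). It is the closest earlier comparison of batch sizes known to us. Stability arguments compare training and population losses up to a factor $1+O(\kappa/m)$ when $m$ is at least of order $\kappa$ [9]. We are not aware of an earlier determination of the attainable values, or of a realization result such as Theorem 2.

### B.2 Exact Worst-Case Analysis

Proving a bound from pairwise inequalities and then establishing its sharpness by interpolation is the performance estimation method [8, 10]. Permutation symmetry is used within that method in [11], and sharp bounds for SGD are studied in [12]. Those works concern iterates of algorithms, whereas our points are the minimizers of exponentially many batches. The projection in Appendix C.1 extracts the linear term of a finite-population Hoeffding decomposition; see [13]. We prove the properties of it that we need.

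## Appendix C. Deferred Proofs

Throughout, put
$$\beta=\frac{p+q}{p+q+r},\qquad\gamma=\frac r{q+r}.$$
Then $\gamma\ge1-\beta$ and
$$\frac{K(t)}t=\frac{1+(t-1)\gamma}{1+(t-1)(1-\beta)}.\tag{7}$$
Thus $t$ lies between $1$ and $K(t)$, which gives
$$1/\kappa\le t_-<1<t_+\le\kappa.\tag{8}$$
Also, the equation $k=K(t)$ can be written as
$$t(k-1)=(t-1)(k\beta+t\gamma).\tag{9}$$

### C.1 Proof of Theorem 1

**Proof of Conclusion 1.** The inequalities (4) are affine in $(v_l,v_m,v_n)$. By conditioning on a random $n$-element batch, we may assume $N=n$.

*Step 1: reduction to a quadratic inequality.* Fix a minimizer for each batch, and translate so that the full-data minimizer is $0$. For a random ordering, let $\theta_b$ be the minimizer for the set $\{Z_1,\dots,Z_b\}$, and put $u_b=\nabla G_{Z_1}(\theta_b)$.

We work in the space of $\mathbb R^d$-valued functions of the ordering, with inner product $\mathbb E\langle\cdot,\cdot\rangle$. Permutations of the positions act isometrically on this space. Let $\mathsf A_b$ be the orthogonal projection that averages over permutations of the first $b$ positions. Stationarity and symmetry give
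$$\mathsf A_bu_b=0,\qquad \mathsf A_b\theta_c=\theta_c\quad(c\ge b).\tag{10}$$
Symmetry also gives $\mathbb EG_{Z_1}(\theta_b)=v_b$. Hence, for $b<c$,
$$\mathbb E\,S_{G_{Z_1}}(\theta_c,\theta_b)=v_c-v_b .$$

Define
$$W_{bc}=\sigma L\,\mathbb E\|\theta_b-\theta_c\|_2^2+\mathbb E\|u_b-u_c\|_2^2,\qquad P_{bc}=\mathbb E\langle u_b-u_c,\theta_b-\theta_c\rangle .$$
Lemma 6 yields
$$\frac{W_{bc}-2\sigma P_{bc}}{2(L-\sigma)}-\delta\le v_c-v_b\le\frac{2LP_{bc}-W_{bc}}{2(L-\sigma)}+\delta.\tag{11}$$

For the upper bound in (4), rescale so that $(\sigma,L)=(1,k)$, with $k=\kappa$ and $t=t_+$. For the lower bound, rescale so that $(\sigma,L)=(k,1)$, with $k=1/\kappa$ and $t=t_-$. In both cases $\sigma L=k=K(t)$. Put
$$X_{bc}=\frac{W_{bc}-2P_{bc}}{1/b-1/c},\qquad Y_{bc}=\frac{2kP_{bc}-W_{bc}}{1/b-1/c}.$$
In the first case, (11) gives
$$qX_{lm}\le2(k-1)(v_m-v_l+\delta),\qquad 2(k-1)(v_n-v_m-\delta)\le rY_{mn}.$$
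In the second case, it gives
$$2(1-k)(v_m-v_l-\delta)\le-qX_{lm},\qquad -rY_{mn}\le2(1-k)(v_n-v_m+\delta).$$
In either case, it therefore suffices to prove
$$Q:=tX_{lm}-Y_{mn}\ge0.\tag{12}$$

*Step 2: an orthogonal splitting.* Let $\Pi$ be the orthogonal projection onto the space of sums $\sum_{j=1}^n\varphi_j(Z_j)$ with every $\varphi_j$ centered. This space is invariant under permutations of the positions, so $\Pi$ commutes with them.

Consequently, both $(\Pi\theta_b,\Pi u_b)$ and $((I-\Pi)\theta_b,(I-\Pi)u_b)$ inherit the symmetries of $(\theta_b,u_b)$, including (10). Since $Q$ is a linear combination of inner products, it is the sum of its values on these two parts. We show that each value is nonnegative.

*Step 3: the additive part.* The function $\Pi\theta_b$ is invariant under permutations within the position blocks $\{1,\dots,b\}$ and $\{b+1,\dots,n\}$. Average its representation over these permutations, and use $\sum_{j>b}\varphi(Z_j)=-\sum_{j\le b}\varphi(Z_j)$. This gives $\Pi\theta_b=M_b\alpha_b$ for a centered $\alpha_b$.

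The same argument with position $1$ held fixed gives $\Pi u_b=M_1\varphi+M_b\chi$ for centered $\varphi,\chi$. By (10), $M_b(\varphi+\chi)=0$. Therefore $\Pi u_b=(M_b-M_1)w_b$, where $w_b=-\varphi$.

For $b<c$, it follows that
$$\Pi(\theta_b-\theta_c)=(M_b-M_c)\alpha_b+M_c(\alpha_b-\alpha_c),$$
$$\Pi(u_b-u_c)=(M_b-M_c)w_c+(M_b-M_1)(w_b-w_c).$$
By Lemma 8, the ranges of $M_b-M_1$, $M_b-M_c$ and $M_c$ are mutually orthogonal. On the additive part we obtain
$$\begin{aligned}
P_{bc}&=\Big(\frac1b-\frac1c\Big)[\alpha_b,w_c],\\
W_{bc}&=\Big(\frac1b-\frac1c\Big)\big(\sigma L|\alpha_b|^2+|w_c|^2\big)+\sigma L\Big(\frac1c-\frac1n\Big)|\alpha_b-\alpha_c|^2+\Big(1-\frac1b\Big)|w_b-w_c|^2 .
\end{aligned}\tag{13}$$

Write $x=k\alpha_m$ and $w=w_m$. Completing squares and then minimizing over $w_n$, $\alpha_l$ and $w_l$ gives
$$\begin{aligned}
-Y_{mn}&=-\frac{k-1}k|x|^2+|w_n-x|^2+\frac{p+q}r|w_n-w|^2\\
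&\ge-\frac{k-1}k|x|^2+\beta|x-w|^2,\\[4pt]
X_{lm}&=\frac{k-1}k|w|^2+\frac1k\Big(|k\alpha_l-w|^2+\frac rq|k\alpha_l-x|^2\Big)+\frac pq|w_l-w|^2\\
&\ge\frac{k-1}k|w|^2+\frac\gamma k|x-w|^2 .
\end{aligned}$$
By (9),
$$kQ\ge(k\beta+t\gamma)|x-w|^2+(k-1)\big(t|w|^2-|x|^2\big)=\frac{k-1}{t-1}\,|x-tw|^2\ge0,$$
because $k-1$ and $t-1$ have the same sign. For later use, all these inequalities are equalities when
$$x=tw,\qquad w_l=w,\qquad w_n=(1-\beta)x+\beta w,\qquad k\alpha_l=(1-\gamma)w+\gamma x.\tag{14}$$

*Step 4: the remaining part.* Use primes for quantities computed after applying $I-\Pi$. We have $\theta_n'=0$. Also $u_n'=0$, since $i\mapsto\nabla G_i(0)$ is centered. By (10), $P'_{mn}=\mathbb E\langle u_m',\theta_m'\rangle=0$, and hence
$$-rY'_{mn}\ge\mathbb E\|u_m'\|_2^2 .$$

Put $y=\theta_m'-\theta_l'$ and $\bar u=\mathsf A_l(u_m'-u_l')=\mathsf A_lu_m'$. Since $\mathsf A_ly=y$,
$$qX'_{lm}\ge\mathbb E\big(k\|y\|_2^2+\|\bar u\|_2^2-2\langle\bar u,y\rangle\big)\ge(1-1/k)\,\mathbb E\|\bar u\|_2^2 .$$
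Given the set $\{Z_1,\dots,Z_m\}$, the variable $u_m'$ is a function of $Z_1$ with mean zero on that set. The variable $\bar u$ is its average over a random $l$-element subset. Lemma 8, applied to this population of size $m$, gives
$$\mathbb E\|\bar u\|_2^2=\frac q{p+q}\,\mathbb E\|u_m'\|_2^2.$$
Therefore
$$Q'\ge\frac{p+q+rt-rt/k}{r(p+q)}\,\mathbb E\|u_m'\|_2^2 .$$

By (2), the numerator is nonnegative exactly when $(q+rt)(p+q+r)\ge r(q+r)$. This follows from
$$q(p+q)\ge\frac1{m(m-1)}\cdot\frac{m-1}m=\frac1{m^2}\ge r^2 .$$
Thus (12) holds, which proves Conclusion 1.

**Proof of Conclusion 2.** We first show how scalar solutions of (11) and (13) produce datasets.

**Lemma 9 (Simplex construction).** Let $\mathcal B\subseteq\{1,\dots,n\}$. For $b\in\mathcal B$, let $\alpha_b,w_b,v_b$ be real numbers, with $\sigma\alpha_b\le w_b\le L\alpha_b$ whenever $b<n$. Define $W_{bc}$ and $P_{bc}$ by (13), using ordinary products. Suppose that
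$$W_{bc}-2\sigma P_{bc}\le2(L-\sigma)(v_c-v_b)\le2LP_{bc}-W_{bc}\tag{15}$$
for all $b<c$ in $\mathcal B$. Then there are $n$ losses on $\mathbb R^{n-1}$, each $\sigma$-strongly convex and $L$-smooth, such that every batch of size $b\in\mathcal B$ has optimal value $v_b$.

*Proof.* Work in $\mathbf 1^\perp\subset\mathbb R^n$, and put $e_B=\mathbf 1_B/|B|-\mathbf 1/n$. Then
$$\langle e_B,e_C\rangle=\frac{|B\cap C|}{|B||C|}-\frac1n .$$
Fix $i$. For every $B\ni i$ of size $b\in\mathcal B$, prescribe for $G_i$ the triple
$$\big(\alpha_be_B,\;\;w_b(e_B-e_{\{i\}}),\;\;v_b\big).$$

We check (6) for an ordered pair $B,C\ni i$ of sizes $b,c$. Every inner product involved depends only on the sizes, except $\langle e_B,e_C\rangle$. The left side of (6) minus the right side is affine in this quantity, with coefficient
$$2(w_b-\sigma\alpha_b)(w_c-L\alpha_c).$$
For $b,c<n$ this coefficient is nonpositive, so the largest overlap is the worst case. If either size is $n$, the sets are already nested. It thus suffices to check nested pairs, and the case $B=C$ is trivial.

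Let $B\subsetneq C$. The vectors $e_{\{i\}},e_B,e_C$ have the inner products described in Lemma 8, so $W$ and $P$ are given by (13). Moreover, $e_B-e_{\{i\}}$ is orthogonal to $e_B$ and $e_C$. The two orders of (6) are therefore exactly the two inequalities in (15).

Lemma 7 now supplies $G_i$. The prescribed gradients at $\alpha_be_B$ sum to zero over $i\in B$. Hence this point minimizes the batch loss, with value $v_b$. ∎

For $t=1$, use the first example in Section 6 with distinct centers. Otherwise put $k=K(t)\in[1/\kappa,\kappa]$ and $\{\sigma,L\}=\{1,k\}$. Losses with these parameters form a $\kappa$-dataset. Whether $k>1$ or $k<1$, condition (15) reads
$$X_{bc}\le2(k-1)D(b,c)\le Y_{bc}.\tag{16}$$

Let $\mathcal B=\{l,m,n\}$, $w=k/t$ and $\omega=1+(t-1)\gamma$. Choose
$$\alpha_l=\omega/t,\qquad\alpha_m=\alpha_n=1,\qquad w_l=w_m=w,\qquad w_n=\omega .$$
By (7), these numbers satisfy (14) with $x=k$. Each of
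$$w-1,\qquad 1-\alpha_l=\frac{(1-\gamma)(t-1)}t,\qquad k-w=w(t-1),\qquad k\alpha_l-w=w\gamma(t-1)$$
is zero or has the sign of $t-1$. Thus $w_b$ lies between $\alpha_b$ and $k\alpha_b$ for $b=l,m$, as Lemma 9 requires.

Equality in Step 3 gives
$$X_{lm}=w(w+\omega-1-\omega/t),\qquad Y_{mn}=tX_{lm}.$$
Define $v_l,v_m,v_n$, up to a common constant, by
$$2(k-1)D(l,m)=X_{lm},\qquad D(m,n)=tD(l,m).$$
Then $2(k-1)D(m,n)=Y_{mn}$ and $D(l,n)=\omega D(l,m)$.

For the pair $(l,n)$, note that $\frac p{q+r}=\frac\gamma{1-\beta}-1$ and $\omega-w=(1-\beta)(k-w)$. These give $\frac p{q+r}(\omega-w)=\omega(w-1)$. Substituting into (13),
$$\frac{P_{ln}}{q+r}=\frac{\omega^2}t,\qquad\frac{W_{ln}}{q+r}=\omega w\Big(\frac\omega t+\omega-w+1\Big).$$
Hence $Y_{ln}=\omega X_{lm}=2(k-1)D(l,n)$.

For each of the three pairs, one side of (16) is therefore an equality. It remains to check $X_{bc}\le Y_{bc}$. From (13),
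$$\begin{aligned}
\tfrac12(Y_{lm}-X_{lm})&=(w-\alpha_l)(k\alpha_l-w)-\tfrac{kr}q(1-\alpha_l)^2=w\gamma(t-1)(w-1),\\
\tfrac12(Y_{mn}-X_{mn})&=(\omega-1)(k-\omega)-\tfrac{p+q}r(\omega-w)^2=w\beta(t-1)(w-1),\\
\tfrac12(Y_{ln}-X_{ln})&=\omega(w-1)(w-\alpha_l).
\end{aligned}$$
All three are nonnegative by the signs recorded above. Lemma 9 gives the required dataset. Finally, strong convexity between nested batches gives $v_m-v_l\ge\frac\sigma2q\alpha_l^2>0$.

**Proof of Conclusion 3.** Replicate every sample $j$ times and apply Conclusion 1 with $n=jN$. The full-data optimum is unchanged. As $j\to\infty$, batches of sizes $l$ and $m$ converge in law to batches drawn with replacement. The constants $t_\pm$ converge to their values at $n=\infty$. This proves the inequalities.

For sharpness, take the datasets from Conclusion 2 with $k=\kappa^{\pm1}$, and let $n\to\infty$. Their losses satisfy $G_i(0)=v_n$ and $\|\nabla G_i(0)\|_2\le\omega\le\kappa$. Thus every batch, with or without repetitions, has optimal value in $[v_n-\kappa^2/(2\sigma),\,v_n]$.

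A repetition occurs with probability at most $m^2/n$, so allowing replacement changes $v_l$ and $v_m$ by $O(1/n)$. Meanwhile $v_m-v_l\ge\frac\sigma2q\alpha_l^2$ stays bounded away from zero, because $\alpha_l\ge1/\kappa$. The slope ratios therefore converge to $t_\pm$. ∎

### C.2 Proof of Theorem 2

**Proof of Conclusion 1.** Apply Lemma 9 with $n=N$, $\mathcal B=\{1,\dots,N\}$, $\sigma=1$ and $L=\kappa$. Take $\alpha_b=1$ and $w_b=\sqrt\kappa$ for all $b$. Then
$$W_{bc}=2\kappa\Big(\frac1b-\frac1c\Big),\qquad P_{bc}=\sqrt\kappa\Big(\frac1b-\frac1c\Big),$$
so (15) becomes
$$\frac{\sqrt\kappa}{1+\sqrt\kappa}\le D(b,c)\le\frac\kappa{1+\sqrt\kappa}.$$
The endpoints have ratio $\sqrt\kappa$. After multiplying the given sequence by a positive constant, every $D_j$ lies in this interval. So does every $D(b,c)$, which is a weighted average of the $D_j$. Lemma 9 realizes the scaled sequence, and rescaling the losses recovers the original one.

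**Proof of Conclusion 2.** Take $N=2m$, with $D_j=1$ for $j<m$ and $D_j=\Lambda$ for $j\ge m$. If a $\kappa$-dataset had this curve, Theorem 1 for the triple $(m-1,m,2m)$ would give $K(\Lambda)\le\kappa$. As $m\to\infty$, both $\beta$ and $\gamma$ tend to $1$. By (7), $K(\Lambda)\to\Lambda^2>\kappa$, which is a contradiction for large $m$.

**Proof of Conclusion 3.** The slope $D(1,N)$ is a weighted average of $D(1,j)$, $D_j$ and $D(j+1,N)$, with empty intervals omitted. Each of these lies in $[D_j/\kappa,\kappa D_j]$ by (3) and (8). Hence
$$D(1,N)/\kappa\le D_j\le\kappa D(1,N)\qquad\text{for all }j,$$
which proves the first assertion.

For the second, take $b/a=\kappa$ in (5). Then $D_j$ is proportional to $\frac{j(j+1)}{(j-1+\kappa)(j+\kappa)}$. This increases from $\frac2{\kappa(\kappa+1)}$ toward $1$, so the spread tends to $\kappa(\kappa+1)/2$ as $N\to\infty$. ∎

### C.3 Proofs of Corollaries 3 and 4

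For Corollary 3, substitute $\Delta(m)=rD(m,N)$ and $\Delta(l)-\Delta(m)=qD(l,m)$ into (3). When $l=1$, we have $t_\pm=\kappa^{\pm1}$, $r/q=\rho$ and $\Delta(1)=R(N)$. Conclusion 2 of Theorem 1 gives attainment.

For Corollary 4, consider the triple $(m-1,m,m+1)$. Concavity at $m$ means $rD(m,m+1)\le qD(m-1,m)$. By (3), this holds whenever $t_+\le q/r$, that is, whenever
$$\kappa\le K(q/r)=\frac{m(m+1)}{(m-1)^2+1}.$$
The right side decreases for $m\ge2$, so the condition at $m=N-1$ implies all the others. If it fails at $m=N-1$, Conclusion 2 of Theorem 1 gives a dataset of size $N$ whose curve is not concave. ∎

### C.4 Proof of Proposition 5

Let $h$ satisfy $\frac a2\|y-x\|^2\le S_h(y,x)\le\frac b2\|y-x\|^2$ with $a>0$. For $\lambda\in[0,1]$ and a random vector $\xi$ with finitely many values,
$$h(\lambda y)\le\lambda h(y)+(1-\lambda)h(0)-\tfrac a2\lambda(1-\lambda)\|y\|^2,\tag{17}$$
$$\mathbb Eh(y+\xi-\mathbb E\xi)\le h(y)+\tfrac b2\,\mathbb E\|\xi\|^2.\tag{18}$$
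For (17), expand $h(y)$ and $h(0)$ at $\lambda y$ and take their weighted average. For (18), expand at $y-\mathbb E\xi$, take expectations, and use convexity.

Subtract constants so that each $G_i$ has minimum $0$, attained at $x_i$. Translate so that the full-data minimizer is $0$. Let $Z,Z_1,\dots,Z_m$ now be independent uniform indices. Then $\widetilde R(\infty)=\mathbb EG_Z(0)$.

**Upper bound.** Evaluate the batch loss at
$$\theta=\lambda x_{Z_1}+\lambda\sum_{j=2}^m(x_{Z_j}-\mathbb Ex_Z).$$
This point is symmetric in the batch, so $\widetilde R(m)\le\mathbb EG_{Z_1}(\theta)$. Apply (18) successively to the last $m-1$ terms, and then apply (17). This gives
$$\widetilde R(m)\le(1-\lambda)\widetilde R(\infty)+\tfrac\lambda2\big(L(m-1)\lambda-\sigma(1-\lambda)\big)\,\mathbb E\|x_Z\|^2 .$$
The last term vanishes at $\lambda=1/(1+\kappa(m-1))$, which proves the upper bound.

**Lower bound.** By the duality of strong convexity and smoothness [14], each conjugate $G_i^*$ is $(1/L)$-strongly convex and $(1/\sigma)$-smooth in the dual norm. Put $g_i=\nabla G_i(0)$. Then $\mathbb Eg_Z=0$, $G_i^*(0)=0$ and $G_i^*(g_i)=-G_i(0)$.

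The vectors
$$y_j=\lambda\Big(g_{Z_j}-\frac1{m-1}\sum_{j'\ne j}g_{Z_{j'}}\Big),\qquad j=1,\dots,m,$$
sum to zero. The Fenchel–Young inequality therefore gives $\widetilde R(m)\ge-\mathbb EG_{Z_1}^*(y_1)$. Applying (18) and (17) to the conjugates yields
$$\widetilde R(m)\ge\lambda\widetilde R(\infty)+\frac\lambda2\Big(\frac{1-\lambda}L-\frac\lambda{\sigma(m-1)}\Big)\mathbb E\|g_Z\|_*^2 .$$
The last term vanishes at $\lambda=(m-1)/(m-1+\kappa)$, which proves the lower bound.

**Sharpness.** Use the one-outlier dataset with $\{a,b\}=\{\sigma,L\}$. The outlier is drawn exactly once with probability $m/N+O(N^{-2})$, and more than once with probability $O(N^{-2})$. As in (5),
$$\frac{\widetilde R(m)}{\widetilde R(\infty)}\longrightarrow\frac{m-1}{m-1+b/a}\qquad(N\to\infty).$$
The choices $b/a=\kappa$ and $b/a=1/\kappa$ give the two constants. ∎
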